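\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\blk}[3]{\Big( \begin{matrix} #1 & #2 \\ #2^\top & #3 \end{matrix} \Big)}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs of approximation guarantees \\ for structured matrix factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantees of Bach (2013) for writing a matrix as a non-negative combination of structured rank-one matrices. They state that a semidefinite relaxation estimates the smallest total weight within a factor $\kappa$, and that a conditional gradient algorithm turns any $\kappa$-approximate oracle into an explicit approximate decomposition with the same ratio. We derive the first statement from one singular value decomposition, and the second from one telescoping sum of squares. The second proof applies to the original algorithm and reaches the originally stated constant, which the original argument does not.
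\end{abstract}

\section{Introduction}

Sparse coding, clustering and non-negative factorization all look for rank-one components $uv^\top$ whose factors lie in prescribed sets. Minimizing the total weight of the components, instead of their number, gives a problem that is convex but usually still hard. The main result of Bach~\cite{bach} is that it can be solved approximately. This result is not stated there as a single theorem. It consists of a guarantee for a semidefinite relaxation~\cite[Prop.~12]{bach} and a guarantee for an algorithm that builds the decomposition~\cite[Section~6.2]{bach}. In this paper, we prove both, as Props.~\ref{prop:relax} and~\ref{prop:cg}, without using any result from~\cite{bach}.

The relaxation is analyzed in~\cite{bach} on the polar side, by Gaussian sampling or by an eigenvalue identity, and the bound is carried back by semidefinite duality. In Section~\ref{sec:relax}, we compare the two unit balls directly. This is the primal counterpart of the eigenvalue argument. It gives the primal and polar bounds at once, together with a decomposition that achieves the ratio.

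The algorithm is analyzed in~\cite[Appendix~A]{bach} by linearizing the loss. This leaves an error term that depends on the current iterate, so that one has to bound the norm of the iterates and then solve a recursion. The computation also bounds the distance between two points of a ball by its radius. Once repaired, it gives the constant $(2+\kappa)^2$ instead of the stated $\max\{4,\kappa^2\}$. Multiplicative oracles were studied independently by~\cite{yzs}. The shortest correct analysis we know is that of Klusowski and Barron~\cite[Theorem~1]{kb}, which builds on~\cite{jones,bcdd,hcb} and yields $(1+\kappa)^2$, still above the stated constant for every $\kappa>1$. In Section~\ref{sec:cg}, we expand squares as they do, but we apply this to a \emph{shifted} residual. The terms telescope, the errors do not involve the iterates, and the stated constant follows. We know of no earlier complete proof of it.

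Finally, Appendix~\ref{app:smooth} covers the companion results of~\cite{bach} on general smooth losses and on linear convergence. Their constants differ from the printed ones, in ways that we specify there.

\paragraph{Notation.} We write $\ip{X}{Y} = \tr X^\top Y$, and $\|\cdot\|$ for the associated Euclidean norm. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\ast$. The cone of $n \times n$ positive semidefinite matrices is $\mathcal{S}_n^+$, and $\pm\U$ stands for $\U \cup (-\U)$. The gauge of a convex set $\C$ containing $0$ is $\gamma_\C(x) = \inf\{ t > 0, \ x \in t\C\}$.

\section{Gauge functions and approximate oracles}
\label{sec:gauge}

Let $\U \subset \rb^n$ and $\V \subset \rb^d$ be compact sets whose convex hulls contain $0$. The set of \emph{atoms} is $\A = \{uv^\top, \ u \in \U, \ v \in \V\}$, and its radius is $R = \max_{u \in \U}\|u\| \, \max_{v \in \V}\|v\|$. The gauge of $\hull(\A)$ and its polar are
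$$
\Theta(X) = \inf \Big\{ \sum_i \eta_i, \ X = \sum_i \eta_i A_i, \ \eta_i \geqslant 0, \ A_i \in \A \Big\},
\qquad
\Theta^\circ(Y) = \max_{A \in \A} \ip{Y}{A} \geqslant 0.
$$
The triangle inequality gives $\|Z\| \leqslant R\,\Theta(Z)$.

\paragraph{Oracles.} Given a query $Y$, a \emph{$\kappa$-approximate oracle}, with $\kappa \geqslant 1$, returns an atom $A$ such that $\kappa \ip{Y}{A} \geqslant \Theta^\circ(Y)$. Since $\ip{Y}{Z} \leqslant \Theta(Z)\Theta^\circ(Y)$, this atom satisfies
\begin{equation}
\label{eq:oracle}
\ip{Y}{Z} \leqslant \ip{Y}{bA} \quad \mbox{ whenever } \kappa\Theta(Z) \leqslant b < +\infty .
\end{equation}

\section{Guarantees for the semidefinite relaxation}
\label{sec:relax}

Let $\C_\U \subset \mathcal{S}_n^+$ and $\C_\V \subset \mathcal{S}_d^+$ be compact convex sets containing $0$. The relaxation replaces $\hull(\A)$ by the compact convex set
$$
\K = \Big\{ X \in \rb^{n \times d}, \ \blk{M}{X}{N} \succcurlyeq 0 \mbox{ for some } M \in \C_\U, \ N \in \C_\V \Big\}.
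$$
We use a textbook fact~\cite[Prop.~1.3.2]{bhatia}: for $M, N \succcurlyeq 0$,
\begin{equation}
\label{eq:block}
\blk{M}{X}{N} \succcurlyeq 0 \ \Leftrightarrow \ X = M^{1/2} T N^{1/2} \mbox{ for some } T \mbox{ with } \|T\|_{\rm op} \leqslant 1.
\end{equation}
In particular, $\max_{X \in \K} \ip{Y}{X} = \max_{M \in \C_\U, N \in \C_\V} \|M^{1/2} Y N^{1/2}\|_\ast$. Appendix~\ref{app:forms} checks that $\gamma_\K$ agrees with the two formulas used in~\cite{bach} for the relaxed gauge.

\begin{proposition}
\label{prop:relax}
Assume that $\U$ or $\V$ is centrally symmetric, and that for all $w \in \rb^n$ and $z \in \rb^d$,
$$
\max_{M \in \C_\U} w^\top M w = \max_{u \in \U} (u^\top w)^2, \qquad
\max_{N \in \C_\V} z^\top N z = \max_{v \in \V} (v^\top z)^2 .
$$
Then $\hull(\A) \subset \K \subset \kappa \hull(\A)$ with $\kappa = \min\{n,d\}$. Hence, for all $X$ and $Y$,
$$
\frac{1}{\kappa}\Theta(X) \leqslant \gamma_\K(X) \leqslant \Theta(X), \qquad
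\Theta^\circ(Y) \leqslant \max_{M \in \C_\U, \, N \in \C_\V} \|M^{1/2} Y N^{1/2}\|_\ast \leqslant \kappa\, \Theta^\circ(Y).
$$
If $\V$ is the Euclidean unit ball and $\C_\V = \{N \succcurlyeq 0, \ \tr N \leqslant 1\}$, we may take $\kappa = \sqrt{\min\{n,d\}}$.
\end{proposition}

\begin{proof}
The set $\{M^{1/2} g, \ M \in \C_\U, \ \|g\| \leqslant 1\}$ is compact, and it is convex by Eq.~\eqref{eq:block} with the scalar $N=1$. By assumption, it has the same support function as $\hull(\pm\U)$, so the two sets are equal. The same holds for $\V$. Thus every atom has the form $M^{1/2} g h^\top N^{1/2}$ with $\|g\|, \|h\| \leqslant 1$, and lies in $\K$.

Conversely, let $X = M^{1/2} T N^{1/2} \in \K$ and $r = \min\{n,d\}$. A singular value decomposition $T = \sum_{i=1}^r \tau_i g_i h_i^\top$, where $0 \leqslant \tau_i \leqslant 1$, gives
\begin{equation}
\label{eq:svd}
X = \sum_{i=1}^r \tau_i \, (M^{1/2} g_i)(N^{1/2} h_i)^\top .
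\end{equation}
Each product lies in $\hull(\pm\A) = \hull(\A)$, so $\Theta(X) \leqslant r$. In the Euclidean case, normalizing the second factors gives $\Theta(X) \leqslant \sum_i \|N^{1/2} h_i\| \leqslant \sqrt{r \tr N} \leqslant \sqrt{r}$.
\end{proof}

The symmetry assumption is missing from~\cite[Prop.~12]{bach}, but it cannot be dropped. For $\U = \V = \C_\U = \C_\V = [0,1]$ and $Y = -1$, we have $\Theta^\circ(Y) = 0$, while the relaxed value is $1$. Without symmetry, the proof applies with $\pm\A$ in place of $\A$. Note also that~\cite{bach} only tests $w \in {\rm span}(\U)$, but uses in the proof that the matrices of $\C_\U$ have their range in ${\rm span}(\U)$. Together these two conditions amount to ours.

\paragraph{Obtaining an oracle.} Given $Y$, maximize $\ip{Y}{X}$ over $\K$ and keep the best rank-one term $xy^\top$ in Eq.~\eqref{eq:svd}, normalized as in the proof. Then maximize $|u^\top Y y|$ over $u \in \U$, and $|u^\top Y v|$ over $v \in \V$. One of $\pm uv^\top$ is a $\kappa$-approximate answer.

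\paragraph{Diagonal constraints.} Bach also quotes a dimension-free bound due to Nesterov~\cite{nesterov}. It concerns the case where membership of a positive semidefinite matrix in $\C_\U$ depends only on its diagonal, the rank-one elements of $\C_\U$ are the non-zero matrices $uu^\top$, $u \in \U$, and likewise for $\V$. For completeness, we recall classical arguments of Krivine~\cite{krivine} and Grothendieck (see~\cite{alon}) that give it, under the same symmetry assumption.

Clearly $\A \subset \K$. Any $X \in \K$ may be written $X_{ij} = p_i q_j \ip{x_i}{y_j}$, with unit vectors $x_i, y_j$, $p_i^2 = M_{ii}$ and $q_j^2 = N_{jj}$. For all signs $\varepsilon_i, \delta_j$, the matrix $(\varepsilon_i p_i \delta_j q_j)$ is in $\hull(\A)$. Let $\sinh c = 1$ and $a_k^2 = c^{2k+1}/(2k+1)!$. The unit vectors $x_i' = \bigoplus_{k \geqslant 0} a_k x_i^{\otimes (2k+1)}$ and $y_j' = \bigoplus_{k \geqslant 0} (-1)^k a_k y_j^{\otimes (2k+1)}$ have inner product $\sin(c\ip{x_i}{y_j})$. Thus, for $g$ standard Gaussian on their span,
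$$
\mathbb{E}\big[ \sign\ip{g}{x_i'} \sign\ip{g}{y_j'} \big] = \tfrac{2}{\pi} \arcsin \ip{x_i'}{y_j'} = \tfrac{2c}{\pi}\ip{x_i}{y_j},
$$
and $\Theta(X) \leqslant \pi/(2c) < 1.79$, which is below the constant quoted in~\cite{bach}. In the Euclidean case, let $g$ be standard Gaussian in the original space, $u_i = p_i \sign\ip{g}{x_i}$ and $v_j = q_j \ip{g}{y_j}$. Then $\mathbb{E}[uv^\top] = \sqrt{2/\pi}\, X$ and $\mathbb{E}\|v\| \leqslant \sqrt{\tr N} \leqslant 1$, so $\Theta(X) \leqslant \sqrt{\pi/2}$.

\section{Explicit decompositions from an approximate oracle}
\label{sec:cg}

\subsection{Algorithm and guarantee}

Fix $\lambda \geqslant 0$ and a matrix $X$ with $\Theta(X) < +\infty$. Let $X_\lambda$ be the minimizer of
$$
F(Z) = \tfrac12 \|X - Z\|^2 + \lambda \Theta(Z).
$$
The algorithm of~\cite[Section~6.2]{bach}, with a sign misprint in step (c) corrected, starts from $Z_0 = 0$. For $t \geqslant 1$ and $\rho_t = 2/(t+1)$, it performs the following steps:
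\begin{itemize}
\item[(a)] $A_t$ is the answer of a $\kappa$-approximate oracle to the query $X - Z_{t-1}$,
\item[(b)] $\alpha_t$ minimizes $\frac12 \|X - (1-\rho_t) Z_{t-1} - \rho_t \alpha A_t\|^2 + \lambda \rho_t \alpha$ over $\alpha \geqslant 0$,
\item[(c)] $Z_t = (1-\rho_t) Z_{t-1} + \rho_t \alpha_t A_t$.
\end{itemize}
Let $w_t = t(t+1)/2$ and $\beta_t = t\alpha_t$. Since $w_t \rho_t = t$ and $w_t(1-\rho_t) = w_{t-1}$, we have $w_t Z_t = \sum_{s \leqslant t} \beta_s A_s$. Thus $Z_t$ is a combination of $t$ atoms, with total weight $\sigma_t = \sum_{s \leqslant t} \beta_s / w_t \geqslant \Theta(Z_t)$. We set $\sigma_0 = 0$ and
$$
F_t = \tfrac12 \|X - Z_t\|^2 + \lambda \sigma_t \geqslant F(Z_t).
$$

\begin{proposition}
\label{prop:cg}
For all $t \geqslant 1$,
$$
\tfrac12 \|Z_t - X_\lambda\|^2 \leqslant F(Z_t) - F(X_\lambda) \leqslant F_t - F(X_\lambda)
\leqslant \frac{2 \max\{4,\kappa^2\} R^2 \Theta(X)^2}{t+1} + \lambda(\kappa-1)\Theta(X).
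$$
\end{proposition}

Since $F(X_\lambda) \leqslant \lambda\Theta(X)$, this implies $\sigma_t \leqslant \kappa\Theta(X) + O(1/(\lambda t))$ when $\lambda>0$. The first inequality is the strong convexity of $F$, so only the last one needs a proof.

\subsection{A telescoping sum}

We compare the run with a fixed matrix $Z$. The shifts $c_s$ below appear only in the analysis.

\begin{lemma}
\label{lemma:sum}
Let $b = \kappa\Theta(Z) < +\infty$ and $Y = X - Z$. Let $c_0, \dots, c_t$ be real numbers such that $c_0 = c_t = 0$ and $k_s = s + c_{s-1} - c_s \geqslant 0$ for $1 \leqslant s \leqslant t$. Then
$$
F_t \leqslant \tfrac12 \|Y\|^2 + \lambda b + \frac{1}{w_t} \sum_{s=1}^t \frac{e_s}{s(s+1)},
$$
where $e_s = \|sX - c_s Z - k_s b A_s\|^2 - \|sY - c_{s-1} Z\|^2 + c_s^2 \|Z\|^2$.
\end{lemma}

\begin{proof}
The scaled residual $E_s = w_s(X - Z_s)$ satisfies $E_s = E_{s-1} + sX - \beta_s A_s$. Let $W_s = E_s - c_s Z$ and $D = (\beta_s - k_s b) A_s$. The first-order optimality condition of step (b), tested at $\alpha = k_s b/s$, reads $\lambda w_s(\beta_s - k_s b) \leqslant \ip{E_s}{D}$. Therefore
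\begin{align*}
\|W_s\|^2 + 2\lambda w_s (\beta_s - k_s b)
& \leqslant \|W_s + D\|^2 + c_s^2\|Z\|^2 \qquad \mbox{ since } 2\ip{c_s Z}{D} \leqslant \|D\|^2 + c_s^2\|Z\|^2, \\
& = \|E_{s-1} + (sX - c_s Z - k_s b A_s)\|^2 + c_s^2\|Z\|^2 \\
& \leqslant \|E_{s-1} + (sX - c_s Z - k_s Z)\|^2 + e_s \ = \ \|W_{s-1} + sY\|^2 + e_s .
\end{align*}
For the last line, expand both squares, and use $\ip{E_{s-1}}{Z} \leqslant \ip{E_{s-1}}{bA_s}$ from Eq.~\eqref{eq:oracle} and the identity $sX - c_s Z - k_s Z = sY - c_{s-1}Z$.

We now divide by $2w_s$. Since $w_s = w_{s-1} + s$, convexity of the squared norm gives
$$
\frac{\|W_s\|^2}{2w_s} + \lambda\beta_s \leqslant \frac{\|W_{s-1}\|^2}{2w_{s-1}} + \frac{s}{2}\|Y\|^2 + \lambda k_s b + \frac{e_s}{s(s+1)},
$$
where the first term on the right is absent for $s=1$, as $W_0 = 0$. Summing over $s$ proves the lemma, because $W_t = E_t$ and $\sum_s k_s = \sum_s s = w_t$.
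\end{proof}

Without shifts, we have $e_s \leqslant s^2\|X - bA_s\|^2$. This is the argument of~\cite{kb}, and it leads to $(1+\kappa)^2$. The shift $c_s = s$ replaces $X$ in this square by the residual $Y$. It must be undone at the last step, at a bounded cost that the earlier steps pay for.

\subsection{Proof of Proposition~\ref{prop:cg}}

We take $Z = X_\lambda$, and first check that
\begin{equation}
\label{eq:shrink}
R\,\Theta(Z) + \|Y\| \leqslant R\,\Theta(X).
\end{equation}
This is clear if $Z=0$ or $Y=0$. Otherwise, we use the optimality condition $\ip{Y}{Z'-Z} \leqslant \lambda(\Theta(Z') - \Theta(Z))$. At $Z'=0$, it gives $\lambda\Theta(Z) \leqslant \ip{Y}{Z}$, so $\lambda \leqslant R\|Y\|$. At $Z'=X$, it gives $\|Y\|^2 \leqslant \lambda(\Theta(X) - \Theta(Z))$, and Eq.~\eqref{eq:shrink} follows.

Let $B = \max\{2,\kappa\} R\,\Theta(X)$ and $B_0 = \max\{2,\kappa\} R\,\Theta(Z)$, so that
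$$
\|X\| \leqslant B/2, \qquad \|Z\| \leqslant B_0/2, \qquad \|bA_s\| \leqslant B_0, \qquad B_0 + 2\|Y\| \leqslant B .
$$
Since $\frac12\|Y\|^2 + \lambda b = F(X_\lambda) + \lambda(\kappa-1)\Theta(Z)$ and $\Theta(Z) \leqslant \Theta(X)$, it suffices to show that
\begin{equation}
\label{eq:goal}
F_t \leqslant \tfrac12\|Y\|^2 + \lambda b + 2B^2/(t+1).
\end{equation}
Trying $\alpha = 0$ in step (b) gives $F_s \leqslant (1-\rho_s)F_{s-1} + \frac{\rho_s}{2}\|X\|^2$. Hence $F_t \leqslant \frac12\|X\|^2 \leqslant B^2/8$, which proves Eq.~\eqref{eq:goal} for $t \leqslant 15$.

For $t \geqslant 16$, we apply Lemma~\ref{lemma:sum} with $c_s = s$ for $s<t$. Then $k_s = s-1$ for $s<t$, and $k_t = 2t-1$. Let $p_s = (s-1)^2 + (2s-1)/4$, and note that $4p_s - 3s(s-1) = s^2 - 3s + 3 > 0$. We get, for $s<t$ and for the last step respectively,
\begin{align*}
e_s & = (s-1)^2\|bA_s\|^2 + (2s-1)\|Z\|^2 + 2s(s-1)\ip{Y}{Z - bA_s} \\
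& \leqslant p_s B_0^2 + 3s(s-1) B_0\|Y\| \ \leqslant \ p_s (B_0 + 2\|Y\|)^2 \ \leqslant \ p_s B^2, \\[1mm]
e_t & \leqslant \|tX - (2t-1) bA_t\|^2 \ \leqslant \ \big(\tfrac52 t - 1\big)^2 B^2 \ \leqslant \ \big( p_t + \tfrac{21}{4}\, t(t+1) \big) B^2 .
\end{align*}
Since $p_s = s(s+1) - \frac52 s + \frac34$, $\sum_{s \geqslant 1} \frac{1}{s(s+1)} = 1$ and $\frac12 + \frac13 + \cdots + \frac{1}{17} > \frac{12}{5}$, this leads to
$$
\sum_{s=1}^t \frac{e_s}{s(s+1)} \leqslant \Big( t - \frac52 \sum_{s=1}^t \frac{1}{s+1} + \frac34 + \frac{21}{4} \Big) B^2 \leqslant t B^2 .
$$
As $t/w_t = 2/(t+1)$, Eq.~\eqref{eq:goal} follows. \qed

\section{Conclusion}

The guarantee for the relaxation is an inclusion between two unit balls, and the guarantee for the algorithm is a telescoping sum. The new ingredient in the latter is the shift, and it is only needed for the stated constant: for $(1+\kappa)^2$, the argument of~\cite{kb} is enough, and is shorter. We do not know whether a similar shift would remove the factor $4$ that remains for general losses in Appendix~\ref{app:smooth}.

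\appendix

\section{General smooth losses}
\label{app:smooth}

In this appendix, $\A$ is any compact subset of a Euclidean space with $0 \in \hull(\A)$, and $R = \max_{A \in \A}\|A\|$. The loss $f$ is convex with an $L$-Lipschitz gradient. For each $V$, it is thus bounded above by its model $f_V(Z) = f(V) + \ip{f'(V)}{Z-V} + \frac{L}{2}\|Z-V\|^2$.

We start from any $Z_0$, and query the oracle at $-f'(V_s)$ in step (a). In step (b), we replace the squared loss by $f$ or by $f_{V_s}$, and minimize over an interval $I \subset \rb_+$, assuming that the minimum is attained.

\begin{proposition}
\label{prop:smooth}
If $b = \kappa\Theta(Z) \in I$, then $f(Z_t) + \lambda\sigma_t \leqslant f(Z) + \lambda b + 2LD^2/(t+1)$, where
$$
D = bR + \max_{s<t}\|Z_s\| \ \mbox{ if } V_s = Z_{s-1}, \qquad D = bR \ \mbox{ if } V_s = (1-\rho_s)Z_{s-1}.
$$
\end{proposition}

\begin{proof}
Let $P = (1-\rho_s)Z_{s-1} + \rho_s bA_s$ and $P' = (1-\rho_s)Z_{s-1} + \rho_s Z$. We have $\|P - V_s\| \leqslant \rho_s D$, and $\ip{f'(V_s)}{P - P'} \leqslant 0$ by Eq.~\eqref{eq:oracle}. Using convexity twice,
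$$
f(Z_s) + \lambda\rho_s(\alpha_s - b) \leqslant f_{V_s}(P) \leqslant f(P') + \tfrac{L}{2}\rho_s^2 D^2 \leqslant (1-\rho_s) f(Z_{s-1}) + \rho_s f(Z) + \tfrac{L}{2}\rho_s^2 D^2 .
$$
Thus $w_s[f(Z_s) + \lambda\sigma_s - f(Z) - \lambda b]$, which starts at $0$, grows by at most $LD^2$ per step.
\end{proof}

In~\cite[Appendix~A]{bach}, $Z$ minimizes $f + \lambda\Theta$, $\Theta(Z) \leqslant \omega$, $\Theta(Z_0) \leqslant \kappa\omega$ and $V_s = Z_{s-1}$. For $I = [0,\kappa\omega]$, we get $D \leqslant 2\kappa\omega R$. For an exact search over $I = \rb_+$ with $f$ $\mu$-strongly convex, trying $\alpha=0$ gives $f(Z_s) \leqslant f(0)$ for $s \geqslant 1$. Then $\|Z_s\| \leqslant 2\|f'(0)\|/\mu$, and $D \leqslant 2\max\{\kappa\omega R, 2\|f'(0)\|/\mu\}$.

These are the two bounds of that appendix, with the factor $4$ omitted there restored in the $O(1/t)$ term. We do not prove the printed constants for this query point. They do hold for $V_s = (1-\rho_s)Z_{s-1}$, a choice modeled on the relaxed greedy algorithm of~\cite{bcdd}, which needs neither a bound on $\alpha$ nor strong convexity.

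\subsection{Linear convergence}

Let $f$ be also $\mu$-strongly convex, with a minimizer $Z_\ast$ such that $\Theta(Z_\ast) \leqslant \omega$, and assume that $\Gamma = \max_{\|Z\|=1}\Theta(Z)$ is finite. Let $\varepsilon > 0$, $b = \kappa(\omega+\varepsilon)$ and $\Theta(Z_0) \leqslant b$. We query the oracle at $-f'(Z_{t-1})$, and choose $Z_t = (1-\rho)Z_{t-1} + \rho\alpha A_t$ to minimize $f$ or $f_{Z_{t-1}}$ over $(\alpha,\rho) \in [0,b] \times [0,1]$. The total weight then never exceeds $b$. The following proof is the interior-point argument of~\cite{gm}.

\begin{proposition}
\label{prop:linear}
We have $f(Z_t) - f(Z_\ast) \leqslant (1-\tau)[f(Z_{t-1}) - f(Z_\ast)]$, with $\displaystyle \tau = \frac{\mu\varepsilon^2}{4L\kappa^2(\omega+\varepsilon)^2 R^2\Gamma^2}$.
\end{proposition}

\begin{proof}
Let $G = f'(Z_{t-1})$, which we may assume to be non-zero, $\delta = \varepsilon/\Gamma$ and $D = 2bR$. The point $Z = Z_\ast - \delta G/\|G\|$ satisfies $\kappa\Theta(Z) \leqslant b$. By Eq.~\eqref{eq:oracle} and convexity,
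$$
\ip{G}{bA_t - Z_{t-1}} \leqslant \ip{G}{Z_\ast - Z_{t-1}} - \delta\|G\| \leqslant -\delta\|G\| .
$$
The points $Z$, $Z_\ast$, $Z_{t-1}$ and $bA_t$ are within distance $D$ of each other, so $\delta \leqslant D$ and $\|G\| \leqslant LD$. We may therefore try $\alpha = b$ and $\rho = \delta\|G\|/(LD^2) \leqslant 1$, which gives $f(Z_t) \leqslant f(Z_{t-1}) - \delta^2\|G\|^2/(2LD^2)$. Finally, $\|G\|^2 \geqslant 2\mu[f(Z_{t-1}) - f(Z_\ast)]$ by strong convexity.
\end{proof}

The computation in~\cite[Appendix~A.1]{bach} begins with $(\omega+\varepsilon)^2$ and ends with $\omega^2$. The latter cannot be right, since it would halve the error at each step for large $\varepsilon$. When $\A$ consists of $0$ and the signed coordinate vectors of $\rb^3$, $f(Z) = \frac12\|Z - (1,1,1)^\top\|^2$ and $Z_0=0$, the first step removes at most a third of the error.

\section{Other expressions of the relaxed gauge}
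\label{app:forms}

Let $\mathcal{F}$ be the closed convex set of pairs $(M,N)$ such that $\blk{M}{X}{N} \succcurlyeq 0$. The relaxed gauge is written in~\cite{bach} as
$$
\inf_{(M,N) \in \mathcal{F}} \tfrac12\gamma_{\C_\U}(M) + \tfrac12\gamma_{\C_\V}(N)
\qquad \mbox{ and as } \qquad
h(X) = \sup_{Q,S} \|Q^{1/2} X S^{1/2}\|_\ast,
$$
where $Q, S \succcurlyeq 0$ satisfy $\tr QM \leqslant 1$ on $\C_\U$ and $\tr SN \leqslant 1$ on $\C_\V$. Both are equal to $\gamma_\K(X)$, by standard arguments.

For the first one, $\gamma_\K(X)$ is by definition the infimum over $\mathcal{F}$ of the larger of the two gauges. The scaling $(M,N) \mapsto (cM, N/c)$ preserves $\mathcal{F}$, and optimizing over $c>0$ turns both the maximum and the average into the geometric mean.

For the second one, by homogeneity, it suffices to show that $h(X) \leqslant 1$ if and only if $X \in \K$. If $X = M^{1/2}TN^{1/2} \in \K$, then $\|Q^{1/2}XS^{1/2}\|_\ast \leqslant \|Q^{1/2}M^{1/2}\|\,\|N^{1/2}S^{1/2}\| \leqslant 1$. If $X \notin \K$, we strictly separate $\C_\U \times \C_\V$ from $\mathcal{F}$. This gives symmetric matrices $Q, S$ and numbers $p, q > 0$ such that $\tr QM < p$ on $\C_\U$, $\tr SN < q$ on $\C_\V$, and $\tr QM + \tr SN > p+q$ on $\mathcal{F}$. Since $\mathcal{F}$ is stable under adding positive semidefinite matrices, $Q, S \succcurlyeq 0$, and we may add a small multiple of the identity to make them invertible. Given a singular value decomposition $Q^{1/2}XS^{1/2} = G\Sigma H^\top$, the pair $(Q^{-1/2}G\Sigma G^\top Q^{-1/2}, \, S^{-1/2}H\Sigma H^\top S^{-1/2})$ belongs to $\mathcal{F}$. Hence $2\tr\Sigma > p+q \geqslant 2\sqrt{pq}$, and the pair $(Q/p, S/q)$ shows that $h(X) > 1$.

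\end{document}
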